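# A Short Proof of the Tree Packing Theorem for Multi-rate Peer-to-Peer Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider layered multicast from several sources in a fully connected peer-to-peer (P2P) overlay whose only bottlenecks are node uplinks. Ponec, Sengupta, Chen, Li and Chou showed that any rates attainable by network coding within each layer are also attainable by routing on quadratically many trees of depth at most two per source. Their proof invokes the Mutualcast theorem. We give a short proof that invokes no earlier result. Once one copy of the stream is charged to the source, the source can be treated as an ordinary relay. One proportional split then gives all the tree rates, and it is feasible because total upload equals total download. The same argument covers downlink constraints and yields their equal-rate theorem for receiver-independent concave utilities. We also give a five-node counterexample to their auxiliary lemma on pruning the set of trees.

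## I. INTRODUCTION AND MOTIVATION

In a P2P video conference, the participants carry one another's streams using their own upload bandwidth. With layered video, different receivers can obtain the same stream at different rates, and each layer becomes a multicast session with its own receiver group. These sessions compete for the same uplinks. It is therefore useful to know whether long routes or network coding can deliver more than simple two-hop routes.

The main theorem of Ponec *et al.* [1, Theorems 1 and 2] says that they cannot, provided that the overlay is fully connected, uplinks are the only bottlenecks, and packets are mixed only within one layer of one source. The tree-based optimization problem and the algorithms of [1] are built on this theorem. Its proof applies the Mutualcast theorem [2] to each layer, so the comparison between coding and routing takes place inside a cited result.

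In this paper we prove the theorem directly from the flow constraints. The contributions are the following:

- **A Direct Proof of Tree Packing:** One formula turns the uploads of a coded session into tree rates, and one count shows that no upload increases. Sources, receiver sets, helpers and capacities are arbitrary.
- **The Number of Trees:** The proof uses a fixed family of quadratic size for each ordering of the receivers. We show that the further pruning proposed in [1, Lemma 1] can lose utility.
- **Two Consequences:** The theorem remains true with downlink capacities, and the equal-rate result [1, Theorem 3] follows by adding up one inequality over the layers.

The convergence of the distributed algorithms in [1] is a separate question, which we do not treat.

### A. Related Work

The trees we use were introduced by Li, Chou and Zhang in Mutualcast [2], and inequalities (4) below are their throughput bound. Chiu *et al.* [3] showed that coding gives no advantage for a single session in this model. Sengupta *et al.* [4] and Chen *et al.* [5] treated several sources. As in [1], [4] and [5], we replace coding by routing one session at a time. Comparing total upload with total delivered traffic is also standard; see, e.g., [7, Section III-D].

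These earlier results reach the theorem through the single-session capacity, which is a minimum of two terms. One shows that coding cannot exceed this capacity and that an allocation attains it. The Mutualcast allocation has two phases: it fills depth-2 trees first, and then spends any remaining source bandwidth on direct transmission (see also [7, Section IV-A]). For networks without helpers, Kumar, Liu and Ross [6] split the stream in proportion to peer uploads when the source is the bottleneck, and use a second allocation otherwise.

Our split is proportional as in [6], but it includes the source among the relays. This removes the two phases, the bottleneck cases and the separate check of the source's load. The throughput bound becomes exactly the statement that the normalizing factor is at most one. Coding enters through a one-line estimate at each helper, so we need neither a minimum-cut computation nor a decomposition of flows into paths or trees. Our contribution is this argument, rather than the theorem or the bound.

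Two later papers extend the theory in other directions. Karagöz *et al.* [8] show, for one source, that even coding across layers gives no advantage. Their proof uses entropy inequalities and an inductive construction, and we do not reprove it. Kurdoglu *et al.* [9] replace an arbitrary multicast tree by depth-1 and depth-2 trees under both upload and download constraints. Corollary 1 below gives such a replacement for coded sessions.

### B. Structure of the Paper

Sections II-A and II-B describe the model. Section II-C contains the theorem and its complete proof. Sections II-D and II-E, on which that proof does not depend, discuss the number of trees and receiver-independent utilities. Section III concludes.

## II. PROBLEM STATEMENT AND ANALYSIS

Table I collects the notation.

**TABLE I. KEY NOTATION**

| Notation | Definition |
|---|---|
| $N$, $S$ | finite set of nodes; set of sources, $S\subseteq N$ |
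| $C_v$ | uplink capacity of node $v$ |
| $R_s$ | receivers of source $s$, a nonempty subset of $N\setminus\{s\}$ |
| $x_r^s$, $U_r^s$ | rate and utility function of receiver $r$ for source $s$ |
| $G_\ell^s$, $z_\ell^s$ | receiver group and rate of layer $\ell$ of source $s$ |
| $k$, $H$ | number of receivers and set of helpers of one session |
| $\mathrm{up}(v)$, $\mathrm{down}(v)$ | upload and download of $v$ in one session |
| $T_v$, $\xi_v$ | the session's tree with relay $v$, and its rate |

### A. Layer Assignment

An *ordering* $\pi$ lists the receivers of each source $s$ as $\pi_1^s,\dots,\pi_{|R_s|}^s$. A rate vector $\mathbf x\ge 0$ *follows* $\pi$ if its rates are nondecreasing along each list. For $0\le\ell<|R_s|$, layer $\ell$ of source $s$ then has group and rate

$$
G_\ell^s=\{\pi_{\ell+1}^s,\dots,\pi_{|R_s|}^s\},\qquad
z_\ell^s=x^s_{\pi^s_{\ell+1}}-x^s_{\pi^s_\ell},
$$

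where $x^s_{\pi_0^s}=0$. Thus $x_r^s$ is the total rate of the layers whose groups contain $r$.

Each layer is a *session* $(s,G,z)$. For a given session, write $k=|G|$ and call the nodes of $H=N\setminus(G\cup\{s\})$ its *helpers*. A helper may be a source or a receiver in other sessions.

### B. Rate Region with Intra-session Coding

Every ordered pair $vw$ of distinct nodes is an overlay link. A *coded delivery* of $(s,G,z)$ consists of one flow $y^r\ge0$ for each $r\in G$, satisfying

$$
\sum_w y^r_{vw}-\sum_w y^r_{wv}=
\begin{cases}
z & v=s,\\
-z & v=r,\\
0 & \text{otherwise.}
\end{cases}
\tag{1}
$$

Coding lets these flows share a link at the cost of the largest of them [10]. The upload and download of node $v$ in the session are therefore

$$
\mathrm{up}(v)=\sum_w\max_{r\in G}y^r_{vw},\qquad
\mathrm{down}(v)=\sum_w\max_{r\in G}y^r_{wv}.
\tag{2}
$$

The region $\mathcal B(\pi)$ consists of the vectors $\mathbf x$ following $\pi$ whose sessions have coded deliveries with total upload at most $C_v$ at every node $v$. Let $\mathcal B=\bigcup_\pi\mathcal B(\pi)$. The utility maximization problem is to maximize $\sum_s\sum_{r\in R_s}U_r^s(x_r^s)$ over $\mathcal B$.

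This is the region of [1, Section II-C] with the overlay links written out. Transmissions to different neighbors are charged separately to the sender's uplink, as in [1, Eq. (5)].

### C. Achieving the Rate Region with Trees

A session $(s,G,z)$ has one tree $T_v$ for each node $v\in N$, which we call its *relay*:

- **Depth-1 type:** In $T_s$, the source sends directly to every node of $G$.
- **Depth-2 type:** In $T_v$ with $v\ne s$, the source sends to $v$, and $v$ sends to every node of $G\setminus\{v\}$.

The two types obey the same accounting rule. *At unit rate, $T_v$ costs the source one unit of upload, and costs $v$ a further $d_v$ units*, where

$$
d_v=\begin{cases}
k-1 & v\in G\cup\{s\},\\
k & v\in H.
\end{cases}
\tag{3}
$$

For $v=s$, this just writes the $k$ direct transmissions as $1+(k-1)$.

A *tree packing* for $\mathbf x$ gives the trees of each session nonnegative rates that add up to the session's rate, so that every node $v$ uploads at most $C_v$ over all sessions.

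**Theorem 1** (Ponec *et al.* [1, Theorems 1 and 2])**:** In the model above, a vector $\mathbf x$ following $\pi$ belongs to $\mathcal B(\pi)$ if and only if it has a tree packing. Thus a fixed family of at most $|N||R_s|$ trees for each source $s$ achieves all of $\mathcal B(\pi)$. In particular, every point of $\mathcal B$, and hence every utility maximizer, is achieved by depth-1 and depth-2 type trees.

*Proof:* Let $\mathbf x\in\mathcal B(\pi)$, and fix one session $(s,G,z)$ with its coded delivery. It suffices to carry rate $z$ on its trees while each node $v$ uploads at most $\mathrm{up}(v)$, since we can then add over the sessions.

*The count.* By (1), the source uploads at least $z$ and each receiver downloads at least $z$. At a helper $h$, all $k$ flows are conserved, so

$$
\mathrm{up}(h)\le\sum_{r\in G}\sum_w y^r_{hw}
=\sum_{r\in G}\sum_w y^r_{wh}\le k\,\mathrm{down}(h).
$$

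Total upload equals total download, and therefore

$$
\mathrm{up}(s)\ge z,\qquad
\sum_{v\in N}\mathrm{up}(v)\ \ge\ kz+\frac1k\sum_{h\in H}\mathrm{up}(h).
\tag{4}
$$

*The split.* If $k=1$ or $z=0$, put rate $z$ on $T_s$. Otherwise, set aside $z$ units of the source's upload. This leaves the nonnegative budgets $b_s=\mathrm{up}(s)-z$ and $b_v=\mathrm{up}(v)$ for $v\ne s$. Give $T_v$ the rate

$$
\boxed{\ \xi_v=\frac zW\cdot\frac{b_v}{d_v},\qquad\text{where } W=\sum_{w\in N}\frac{b_w}{d_w}.\ }
\tag{5}
$$

By (3) and (4),

$$
(k-1)W=\sum_{v\in N}\mathrm{up}(v)-z-\frac1k\sum_{h\in H}\mathrm{up}(h)\ \ge\ (k-1)z,
$$

so $W\ge z>0$. The rates $\xi_v$ add up to $z$. By the accounting rule, the trees use the $z$ units set aside at the source and a further $d_v\xi_v\le b_v$ at each node $v$, as required.

Conversely, given a tree packing, let $y^r$ be the sum of the $s$–$r$ paths in the session's trees, weighted by the tree rates. Then (1) holds, and $\max_r y^r_{vw}$ is at most the total rate of the session's trees that contain $vw$. Hence $\mathbf x\in\mathcal B(\pi)$. ∎

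**Corollary 1:** Theorem 1 remains true if each node also has a downlink capacity, imposed on both coded deliveries and tree packings.

*Proof:* In the trees constructed for a session, the source downloads nothing and each receiver $r$ downloads $z\le\mathrm{down}(r)$. Each helper $h$ downloads $\xi_h\le\mathrm{up}(h)/k\le\mathrm{down}(h)$. So no download increases. The converse was proved link by link and is unchanged. ∎

### D. The Number of Trees

Fix a source $s$ and let $n=|R_s|$. Its top layer has one receiver, so the proof uses only the direct tree for that layer. A fixed family of $(n-1)|N|+1$ trees therefore suffices.

For any one vector $\mathbf x$, at most $|N|+n$ of these trees need a positive rate. Indeed, fixing the $n$ layer rates and the $|N|$ uploads spent on source $s$ imposes $|N|+n$ linear equations on its tree rates. A system of $m$ linear equations with a nonnegative solution has one with at most $m$ nonzero entries, namely a basic feasible solution.

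The count given in [1, Eq. (4)] is $Q=n|N|-n(n-1)/2-1$. Since $|N|\ge n+1$, we have $(n-1)|N|+1\le Q$ for $n\le2$, and $Q-(|N|+n)\ge n(n-1)/2-2>0$ for $n\ge3$. Thus every point of $\mathcal B$ is achieved with at most $Q$ trees for source $s$, when the trees may depend on the point.

In [1], the count is derived from Lemma 1 of that paper. The lemma asserts that an optimal solution does not use a receiver of lower layers as a helper for a higher layer. The next example shows that such helpers can be necessary, which is why Theorem 1 allows every node as a relay.

**Example 1:** Let $N=\{s,1,2,3,4\}$, with one source $s$ and $R_s=\{1,2,3,4\}$. Take $C_s=C_1=C_2=1$ and $C_3=C_4=0$, and let

$$
U_1(x)=U_2(x)=\tfrac1{20}\log(1+x),\qquad U_3(x)=U_4(x)=\log(1+x).
$$

The trees $s\to1\to\{3,4\}$ and $s\to2\to\{3,4\}$, each at rate $1/2$, achieve $\mathbf x=(0,0,1,1)$ with utility $2\log2$.

Now take any ordering and any tree packing that uses no helpers. By symmetry, assume that node 1 precedes node 2, so every group containing 1 also contains 2. Whenever node 1 relays, it sends one copy to node 2 and at most two copies to $\{3,4\}$. The total rate $D$ relayed to $\{3,4\}$ by nodes 1 and 2 is thus at most $2/3+1=5/3$.

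Feeding these relays costs the source at least $D/2$, which leaves at most $1-D/2$ for its links to nodes 3 and 4. Hence $x_3+x_4\le1+D/2\le11/6$. Also $x_1,x_2\le C_s=1$. By concavity, the utility is at most

$$
2\log\tfrac{23}{12}+\tfrac1{10}\log2\ <\ 2\log2 .
$$

So every optimal tree packing uses a helper, and every helper in this network belongs to the group of a lower layer.

### E. Receiver-Independent Utility Functions

The split (5) uses nothing about the nonnegative numbers $\mathrm{up}(v)$ except (4). This gives a proof of the equal-rate theorem that requires no rerouting of trees.

**Corollary 2** ([1, Theorem 3 and Corollary 1])**:** Suppose that only uplinks are constrained, and that all receivers of each source $s$ share a concave utility function $U^s$. For $\mathbf x\in\mathcal B$, replace each $x_r^s$ by the average $\bar x^s$ of the rates over $R_s$. The resulting vector belongs to $\mathcal B$ and has at least the same utility. If every $U^s$ is strictly concave, then every maximizer gives equal rates to the receivers of each source.

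*Proof:* Fix $s$, let $n=|R_s|$, and let $u(v)$ be the upload of $v$ summed over the layers of $s$. Add (4) over these layers. The first inequality gives

$$
u(s)\ge\sum_\ell z_\ell^s=\max_r x_r^s\ge\bar x^s.
$$

For the second, note that $\sum_\ell|G_\ell^s|z_\ell^s=\sum_r x_r^s=n\bar x^s$. Every group has at most $n$ members, and every node outside $R_s\cup\{s\}$ is a helper in every layer. Hence

$$
\sum_{v\in N}u(v)\ \ge\ n\bar x^s+\frac1n\sum_{h\notin R_s\cup\{s\}}u(h).
$$

These are conditions (4) for the single session $(s,R_s,\bar x^s)$, so the split carries that session within the uploads $u(v)$. Doing this for each source shows that the averaged vector belongs to $\mathcal B$. The claims about utility follow from Jensen's inequality and its equality case. ∎

## III. CONCLUSION

In a fully connected overlay with uplink constraints, trees of depth at most two achieve the whole rate region of intra-session coding. The proof needs only the count (4) and the split (5), because the source becomes an ordinary relay once its first copy of the stream is paid for. The same two steps respect downlink capacities and, in the uplink model, give the equal-rate theorem. The family of trees is quadratic in size, but in general it must let receivers of lower layers help with higher ones.
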